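# Which Divergences Give Message Passing a Free Energy? Quantile Propagation and a Characterization of Power EP

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) equips a Gaussian process model with an approximate posterior and an approximate evidence, and the first gives the gradient of the second. Quantile propagation (QP) replaces the divergence in EP's local update by the $L_2$ Wasserstein distance (WD) but keeps EP's formula for the hyper-parameter gradient. We ask for which divergences this formula is the gradient of any function. Among the $L_p$ WDs, the maximum mean discrepancies with a spectral density, and the smooth $f$-divergences of polynomial growth, the answer is exactly the $\alpha$-divergences. For QP we compute the obstruction and show that it vanishes for a smooth likelihood only if that likelihood is Gaussian. The failure is global. In a probit classification problem with four data points and the squared exponential kernel, any hyper-parameter setting can be joined to any other by a path along which QP reports strictly increasing evidence.

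## 1 Introduction

Approximate inference for Gaussian process (GP) models has two tasks: to approximate the posterior, and to supply an evidence with which to choose the kernel. Variational Bayes, EP [8] and power EP [10] do both with one object. Their fixed points are stationary points of a free energy, whose value approximates the log evidence. By stationarity, this value can be differentiated with the site functions held fixed.

The local update of EP makes sense for any divergence. Zhang et al. [20] use the $L_2$ WD and obtain QP, whose update has the mean of EP's update and a smaller variance. They learn hyper-parameters from EP's objective with the sites held fixed, and they list the lack of an objective suited to the WD as a limitation. This raises an earlier question: which divergences have a free energy at all?

**Contributions.** We answer this question for three standard families of divergences and work out what the answer means for QP.

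First, in Sections 4.1 and 4.2, we reduce the question to a condition on a single site. Every $L_p$ WD violates it for every smooth non-Gaussian likelihood. For QP the defect is already visible in the posterior means, so it cannot be removed by reporting different variances.

Second, in Section 4.3, we prove that an $f$-divergence satisfies the condition only if it is an $\alpha$-divergence, and that a maximum mean discrepancy (MMD) never does. This is a converse to the known existence of a free energy for power EP.

Finally, in Section 5, we show that QP's gradient can lead strictly uphill from any kernel to any other, and back again. For some compact families of kernels, the outer loop of QP therefore cannot converge.

## 2 Related Work

Yedidia et al. [19] identified the fixed points of belief propagation with stationary points of the Bethe free energy. The corresponding energy for EP is due to Minka [9], and was developed further by Opper and Winther [12]. Seeger [13] gives the resulting hyper-parameter gradient. Minka [10, 11] formulated message passing as local divergence minimization and supplied energies for the $\alpha$-divergences, which is the closest work to ours. Later frameworks derive many algorithms from constrained free energies [14], or unify their updates and associate energies with them [18]. These works construct energies for particular updates. We know of no earlier result that determines which divergences have one.

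Amari [1] characterized the $\alpha$-divergences as the $f$-divergences on positive measures that are also Bregman divergences. Our hypothesis concerns only the Gaussian minimizers of the divergence, and our proof is different.

Several of our ideas have precedents. Sutskever and Tieleman [16] showed that the contrastive divergence update is not a gradient, and that it can cycle under a suitable regularizer. Symmetric linear response is a known consequence of a free energy [17]. Dehaene and Barthelmé [5] expanded the EP update for narrow cavities, and our Lemma 2 is a quantile counterpart of Cornish–Fisher type. The link between non-integrable differential forms and accessibility goes back to Carathéodory's work on thermodynamics [3].

## 3 Prerequisites

### 3.1 Gaussian Process Models

The latent vector $\mathbf f\in\mathbb R^N$ has prior $p_\theta=\mathcal N(\mathbf b,K)$, where $K\succ0$ and $\theta$ denotes the hyper-parameters. The likelihood is $\prod_i\ell_i(f_i)$, where each factor is bounded, nonnegative and not almost everywhere zero. We call $\ell$ *smooth* if it is also positive and $C^3$, and *Gaussian* if $\log\ell$ is a polynomial of degree at most two. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

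### 3.2 Local Updates

Let $T(f)=(f,-f^2/2)$. A cavity has natural parameters $c=(\nu,\tau)\in\mathbb R\times(0,\infty)$, and its tilted distribution is
$$\tilde q_c(f)=\ell(f)e^{c\cdot T(f)}/Z(c),$$
with mean $\bar m(c)$ and variance $\bar v(c)$. A *local update* assigns to $c$ a Gaussian $\mathcal N(m(c),v(c))$. Its natural and mean parameters are
$$n=(m/v,\,1/v),\qquad \eta=\big(m,\,-(m^2+v)/2\big).$$
The site function is $e^{\lambda\cdot T}$ with $\lambda=n-c=(\tilde\nu,\tilde\tau)$. A prior and cavities $c_1,\dots,c_N$ form a *fixed point* if
$$q(\mathbf f)=e^{-\Lambda}\,p_\theta(\mathbf f)\prod_ie^{\lambda_i\cdot T(f_i)}$$
is a Gaussian density with marginals $\mathcal N(m(c_i),v(c_i))$. Here $\Lambda$ is the log normalizer.

### 3.3 Divergences

A divergence $D$ defines a local update by minimizing $D(\tilde q_c,\cdot)$ over Gaussians. We consider three families.

- The $L_p$ WD, for $1\le p<\infty$, is the $L_p$ distance between quantile functions.
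- An $f$-divergence is $\int q\,\varphi(\tilde q/q)$. We assume throughout that $\varphi\in C^2(0,\infty)$, $\varphi(1)=0$, and $0<\varphi''(r)\le C(r^k+r^{-k})$ for some $C,k$. It is an *$\alpha$-divergence* if $\varphi''(r)\propto r^{\alpha-2}$. This gives the fixed points of power EP, with EP at $\alpha=1$ and variational Bayes at $\alpha=0$.
- A squared MMD is $\int|\hat{\tilde q}-\hat q|^2\varrho$. Hats denote characteristic functions, and $\varrho$ is an even probability density, the spectral density of the kernel.

For a WD we allow any choice of minimizer. For the other two families, we restrict the update to the open set of cavities near which the minimizer is unique and $C^1$, and $D$ stays finite under small changes of the cavity and the Gaussian.

QP is the update for the $L_2$ WD. Let $F_c$ be the distribution function of $\tilde q_c$, let $Q=F_c^{-1}\circ\Phi$ and $I=\phi\circ\Phi^{-1}$, and let $z$ be standard normal. By [20, Appendices A and E],
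$$m=\bar m,\qquad \sqrt v=\mathbb E[zQ(z)]=\int I(F_c(x))\,dx,\qquad \delta:=\bar v-v=W_2^2\big(\tilde q_c,\mathcal N(m,v)\big).\tag{1}$$
Appendix A shows that this update is $C^1$.

## 4 Evidence Property

### 4.1 Review: Evidence of EP

A *family* of fixed points is one whose prior and cavities are $C^1$ functions of a parameter. On a family, define the differential form
$$\omega=\mathbb E_q[\,d\log p_\theta(\mathbf f)\,].$$
This is the differential of $\Lambda$ with the sites held fixed, so it is the gradient that EP and QP use to learn hyper-parameters. For exact inference, Fisher's identity says that $\omega$ is the differential of the log evidence.

**Definition 1.** A local update *admits an evidence* if, on every family of fixed points, $\omega$ is locally the differential of a $C^1$ function.

A free energy implies this property. Suppose that the fixed points are stationary points in $\xi$ of $\mathbb E_{q_\xi}[\log p_\theta]+S(\xi)$, or of the dual form $\Lambda(\theta,\lambda_\xi)+S(\xi)$, where $S$ does not involve the prior. By the chain rule, the differential of the stationary value along a $C^1$ family of stationary points is $\omega$.

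The usual calculation for EP [9, 13] extends to any update as follows. Write $\mathcal A(n)=\log\int e^{n\cdot T}$.

**Proposition 1.** For a $C^1$ local update, on every family of fixed points,
$$\omega=d\Big(\Lambda-\sum_i\mathcal A(n_i)\Big)+\sum_i\eta_i\cdot dc_i.\tag{2}$$
The update admits an evidence if and only if $\eta(c)\cdot dc$ is closed at each site.

*Proof.* Differentiating $\Lambda$ gives $d\Lambda=\omega+\sum_i\eta_i\cdot d\lambda_i$. Substituting $\lambda_i=n_i-c_i$ and $\eta_i=\nabla\mathcal A(n_i)$ yields (2), which proves sufficiency. When $K$ is diagonal, the cavities are the prior marginals and can be varied freely, one at a time. This proves necessity. ∎

For EP we have $\eta=\nabla\log Z$, so $\omega=d\mathcal L$, where
$$\mathcal L=\Lambda+\sum_i\big(\log Z_i(c_i)-\mathcal A(n_i)\big)$$
is EP's approximate log evidence.

### 4.2 Evidence of QP

The expression $\mathcal L$ can be evaluated at a fixed point of any update, but its differential need not be $\omega$.

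**Corollary 1.** Suppose that a $C^1$ update has $m=\bar m$, and put $\delta=\bar v-v$. Then
$$\omega=d\mathcal L+\frac12\sum_i\delta_i\,d\tau_i.\tag{3}$$
If the update is defined for all cavities, it admits an evidence if and only if $\delta$ does not depend on $\nu$.

*Proof.* Insert $\eta=\nabla\log Z+(0,\delta/2)$ in Proposition 1. ∎

For QP, the gradient is thus in error by half the local transport cost times the change in cavity precision, summed over the sites.

*Remark.* Any update that keeps EP's mean, and has $\delta\to0$ as $\nu\to\infty$, admits an evidence only if it is EP itself. This rules out QP for the probit, Heaviside and Laplace likelihoods, and for the square-link Poisson likelihood with a positive count. In each case the centred tilted distribution tends to a Gaussian in $W_2$ as $\nu\to\infty$, taking the label to be $+1$ in classification.

Other orders $p$ do not preserve the mean, and they fail as well.

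**Theorem 1.** Let $1\le p<\infty$ and let $\ell$ be smooth. The $L_p$ WD update admits an evidence if and only if $\ell$ is Gaussian.

*Proof.* See Appendix C. ∎

One might hope to keep QP's fixed points and use corrected variances, such as $\bar v$, in the gradient. To test this, fix $K$ and vary $\mathbf h=K^{-1}\mathbf b$. Then $\omega=(\mathbf m-K\mathbf h)\cdot d\mathbf h$ involves no variances, and it is closed exactly when $\partial\mathbf m/\partial\mathbf h$ is symmetric. Even the Laplace approximation passes this weaker test.

**Theorem 2.** Let $N=2$, and let both sites have the same smooth non-Gaussian likelihood. For some $K$, there is a family of QP fixed points indexed by $\mathbf h$ on which $\partial m_1/\partial h_2\ne\partial m_2/\partial h_1$.

*Proof.* See Appendix D. ∎

### 4.3 Characterization of the $\alpha$-Divergences

We now turn to the other two families.

**Theorem 3.**

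(a) The update of an $f$-divergence admits an evidence for every smooth likelihood if and only if the divergence is an $\alpha$-divergence.

(b) No MMD update admits an evidence for every smooth likelihood.

*Proof.* See Appendix E. ∎

The idea behind (a) is that, for suitable likelihoods, closedness says that two $2\times2$ matrices commute. Skewness and kurtosis contribute non-commuting terms to both matrices. These terms cancel in the commutator only if the generator solves a differential equation, whose solutions are the $\alpha$-divergences. In particular, the Jensen–Shannon divergence fails. So does the sum of the forward and reverse Kullback–Leibler divergences, although each summand succeeds.

## 5 Binary Classification

A vector field that is not a gradient may still be a positive multiple of one, and would then rank hyper-parameters consistently. We show that QP has no such ranking in the classification model of [20]. The prior mean is zero, $\ell_i(f)=\Phi(y_if)$, and the squared exponential kernel is
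$$k(\mathbf x,\mathbf x')=\gamma\exp\Big(-\sum_j\frac{(x_j-x_j')^2}{2s_j^2}\Big).$$
A smooth path of fixed points is *ascending* if $\omega$ is strictly positive on its velocity at all times. For EP, $\mathcal L$ increases along an ascending path, so no such path is closed.

**Theorem 4.** Consider QP with probit likelihoods and a zero-mean prior.

(a) Take the inputs $\{0,1\}^2$, the labels $y=2x_1-1$ and the squared exponential kernel. For any two values $\theta_0,\theta_1\in(0,\infty)^3$ of $(\gamma,s_1,s_2)$, there is an ascending path from $\theta_0$ to $\theta_1$.

(b) Take any $N\ge4$ and any labels, and let $K$ range over all positive definite matrices. There is a closed set of measure zero such that, for any $K_0,K_1$ outside it, there is an ascending path from $K_0$ to $K_1$.

*Proof.* See Appendix F. ∎

**Corollary 2.** In the model of Theorem 4(a), there is a smooth family of kernels, indexed by a circle, on which QP has a unique fixed point and a strictly positive gradient everywhere. On this family gradient flow circulates forever, and the outer loop of QP [20, Algorithm 1] does not converge from any starting point.

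*Proof.* Take a small ball of hyper-parameters with short length-scales. On it the fixed point is unique and smooth (Lemma 3), and Appendix F.3 shows that Lemma 4 applies. This gives an ascending loop. Each outer iterate maximizes $\Lambda$ over the circle, with the sites fixed at the previous iterate. By continuity, the gradient would vanish at a limit of the iterates. ∎

## 6 Conclusions

Replacing the divergence in EP always suggests an algorithm, but rarely preserves the free energy. Within three standard families, only the $\alpha$-divergences do so. For QP the obstruction is the form $\frac12\sum_i\delta_i\,d\tau_i$, and in probit classification it prevents the gradient from ordering the kernels at all.

**Limitations and Future Work.** Our results are theoretical. Ascending paths may be very long when $\delta$ is small, and we do not claim that standard optimizers cycle on benchmark data. We prove uniqueness of QP's fixed point only near diagonal covariances, so Theorem 4 concerns suitably chosen fixed points. One can still evaluate $\mathcal L$ at QP's output and differentiate through the solver. This gives a well-defined objective, whose gradient differs from $\omega$ as in (3). Total variation and general Bregman divergences lie outside our classification.

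## Broader Impact

This work concerns the mathematical basis of an inference method, and we foresee no specific societal risk.

---

## A Regularity of the QP Update

**Lemma 1.** The QP update is $C^1$ for every likelihood, and real-analytic for the probit likelihood.

*Proof.* The functions $Z,\bar m,\bar v$ are analytic, since $Z$ is a Laplace transform. It remains to treat the integral in (1). The set of $x$ with $F_c(x)\in\{0,1\}$ does not depend on $c$. Elsewhere, Cauchy–Schwarz gives, locally uniformly in $c$,
$$|\nabla_cI(F_c(x))|=|\Phi^{-1}(F_c(x))|\,|\mathrm{Cov}(1_{f\le x},T)|\le C\big(F_c(1-F_c)\big)^{1/4}\le C'e^{-|x|}.$$
Dominated convergence proves the first claim.

For the probit likelihood, fix $c_0$ and take complex $c$ with $|c-c_0|<\varepsilon$. As $I$ is analytic on $(0,1)$, the integral over any fixed $[-R,R]$ is holomorphic in $c$ for small $\varepsilon$. We treat the right tail, and the left tail is handled in the same way.

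Let $X\sim\tilde q_{c_0}$. Since $(-\log\tilde q_{c_0})''\ge\tau_0$, we have $(-\log\tilde q_{c_0})'(y)\ge\tau_0y/2$ for large $y$. So for large $R$, $x\ge R$ and $r\ge0$,
$$\mathbb P(X>x+r\mid X>x)\le e^{-\tau_0((x+r)^2-x^2)/4}.$$
Now
$$1-F_c(x)=(1-F_{c_0}(x))\frac{Z(c_0)}{Z(c)}e^{(c-c_0)\cdot T(x)}\,\mathbb E\big[e^{(c-c_0)\cdot(T(X)-T(x))}\mid X>x\big].$$
The last exponent has modulus at most $\varepsilon(X^2-x^2)$, so the expectation is $1+O(\varepsilon)$ uniformly in $x$. Hence $1-F_c(x)=e^{-w_c(x)}$, where $w_c$ is holomorphic in $c$ and $|w_c-w_{c_0}|\le C\varepsilon x^2$. After enlarging $R$, we also have $w_{c_0}\ge\tau_0x^2/8$. For small $\varepsilon$, it follows that $|\arg w_c|<\pi/4$ and $|w_c|\ge\tau_0x^2/16$.

For large $\zeta$ in the right half-plane, the asymptotic expansion of the error function [7] gives $-\log(1-\Phi(\sqrt{2\zeta}))=\zeta+O(\log|\zeta|)$. Let $w$ be large with $|\arg w|<\pi/4$. By Rouché's theorem, this function takes the value $w$ exactly once in the disc $|\zeta-w|<|w|/2$, at a point $\zeta(w)$ holomorphic in $w$. Thus $I(e^{-w})=e^{-\zeta(w)}/\sqrt{2\pi}$ extends holomorphically, with modulus at most $e^{-|w|/5}$. Since $I(F)=I(1-F)$, the tail integral converges uniformly and is holomorphic. ∎

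## B Wasserstein Projections for Narrow Cavities

For standard normal $z$, let $\kappa_p$ minimize $\mathbb E|z^2-\kappa|^p$.

This constant is the unique best affine approximation to $z^2$ in $L_p(\phi)$. Indeed, symmetrization shows that it is a best approximation, and for $p>1$ uniqueness follows from strict convexity. For $p=1$, equality in the triangle inequality forces the residual of any other minimizer to have the sign of $z^2-\kappa_1$. That residual then vanishes at $\pm\sqrt{\kappa_1}$, so the two minimizers coincide.

Moreover, $\kappa_p=1$ only when $p=2$. If $\chi$ is the density of $z^2$, the first-order condition at $\kappa=1$ is
$$\int_0^\infty r^{p-1}\big(\chi(1+r)-\chi(1-r)\big)\,dr=0.$$
The difference in brackets is negative for $r<1$ and positive for $r>1$. So the integral is strictly increasing in $p$, and it vanishes at $p=2$.

**Lemma 2.** Let $\ell=e^u$ be smooth, and let the cavity be $\mathcal N(x,t)$. Put $\sigma_t^2=t/(1-tu''(x))$ and $x_t=x+\sigma_t^2u'(x)$. As $t\to0$, locally uniformly in $x$, every $L_p$ WD minimizer $\mathcal N(m_p,v_p)$ satisfies
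$$m_p=x_t+\frac{2+\kappa_p}{6}u'''(x)t^2+o(t^2),\qquad\sqrt{v_p}=\sigma_t+o(t^2).$$
For $p=2$, we also have $\delta=u'''(x)^2t^4/18+o(t^4)$.

*Proof.* It suffices to argue along sequences on which $t\to0$ and $x$ converges. Let $k$ be the limit of $u'''(x)/6$, and put $\varepsilon=t^{3/2}$. Under the tilted distribution, $y=(f-x_t)/\sigma_t$ has density $g\propto\phi e^\rho$, where $\rho$ is the remainder in the second-order Taylor expansion of $u$ at $x$. Since $u$ is $C^3$ and bounded above,
$$\rho(y)/\varepsilon\to ky^3,\qquad|\rho(y)|\le C\varepsilon(1+|y|)^3\ \text{ for }|y|\le t^{-1/2},\qquad\rho(y)\le Ct(1+y^2)\ \text{ for all }y.$$
By the last bound, $\phi$ and $\phi e^\rho$ have mass $O(e^{-1/(4t)})$ on $|y|>t^{-1/2}$, and each moment of $\phi e^\rho$ stays bounded. By dominated convergence, $\int\phi e^\rho=1+o(\varepsilon)$, and the distribution function $G$ of $g$ satisfies
$$\frac{\Phi(z)-G(z)}\varepsilon\to k\int_z^\infty y^3\phi(y)\,dy=k(z^2+2)\phi(z).$$

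Let $L=\log(1/t)$. For $|z|\le L$, integrating over the nearer tail gives $|\Phi(z)-G(z)|\le C\varepsilon(1+z^2)\phi(z)$. On the interval $|y-z|\le2C\varepsilon(1+z^2)$, we have $g(y)/\phi(z)\to1$ uniformly in such $z$. Hence $Y(z)=G^{-1}(\Phi(z))$ lies in that interval, and $(Y(z)-z)/\varepsilon\to k(z^2+2)$ pointwise. On $|z|>L$, Cauchy–Schwarz gives
$$\mathbb E\big[|Y(z)-z|^p;\,|z|>L\big]\le Ce^{-L^2/4}=o(\varepsilon^p).$$
Dominated convergence now yields
$$Q(z)=x_t+\sigma_tz+kt^2(z^2+2)+o(t^2)\quad\text{in }L_p(\phi).$$

Minimizing the $L_p$ WD amounts to finding a best affine approximation $m+\sigma z$ to $Q$. The best approximations to $(Q-x_t-\sigma_tz)/t^2$ are bounded, and each of their limit points is a best approximation to $k(z^2+2)$. So they converge to $k(\kappa_p+2)$. In particular, the constraint $\sigma>0$ is inactive for small $t$. For $p=2$, the squared residual is $k^2t^4\,\mathrm{Var}(z^2)+o(t^4)$. ∎

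## C Proof of Theorem 1

If $\ell$ is Gaussian, inference is exact and Fisher's identity applies. Conversely, suppose that the update admits an evidence.

For $p=2$, Corollary 1 says that $\delta$ depends only on $t$. By Lemma 2, $(u''')^2$ is constant, and by continuity so is $u'''$. A polynomial of degree at most three that is bounded above has degree at most two.

Let $p\ne2$. Take a diagonal prior and vary one marginal $\mathcal N(x,t)$. Then
$$\omega=\frac{m-x}{t}\,dx+\frac{(m-x)^2+v-t}{2t^2}\,dt.\tag{4}$$
With $(\bar m,\bar v)$ in place of $(m,v)$, this is an exact form $\bar\omega$. Since $\bar m=m_2$ and $\bar v=v_2+\delta$, Lemma 2 gives
$$\omega-\bar\omega=\Big(\frac{\kappa_p-1}{6}u'''(x)\,t+o(t)\Big)dx+o(1)\,dt.$$
This form is locally exact, so its integral around $[x_0,x_1]\times[t,2t]$ is zero. Dividing by $t$ and letting $t\to0$ gives $(\kappa_p-1)(u''(x_1)-u''(x_0))=0$. As $\kappa_p\ne1$, the function $u''$ is constant. ∎

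## D Proof of Theorem 2

Take $K^{-1}=\begin{pmatrix}a_1&-\varepsilon\\-\varepsilon&a_2\end{pmatrix}$, and put $\beta_j=1/(a_j+\tilde\tau(c_j))$. Integrating out the other coordinate gives the fixed-point equations
$$\tau_i=a_i-\varepsilon^2\beta_j,\qquad\nu_i=h_i+\varepsilon\beta_j\big(h_j+\tilde\nu(c_j)\big),\qquad\{i,j\}=\{1,2\}.$$
At $\varepsilon=0$ the solution is $c_j^0=(h_j,a_j)$, with $\beta_j=v(c_j^0)$. The implicit function theorem extends it to a solution that is $C^1$ in $(\mathbf h,\varepsilon)$. Differentiating in $\mathbf h$, we obtain, as $\varepsilon\to0$,
$$d\tau_i=-\varepsilon^2v_\nu(c_j^0)\,dh_j+o(\varepsilon^2),\qquad d\delta_i=\delta_\nu(c_i^0)\,dh_i+o(1).$$
By (3), $d\omega=\frac12\sum_id\delta_i\wedge d\tau_i$ in the sense of distributions, and both sides are continuous. Therefore
$$\frac{\partial m_2}{\partial h_1}-\frac{\partial m_1}{\partial h_2}=\frac{\varepsilon^2}2\Big(v_\nu(c_1^0)\delta_\nu(c_2^0)-\delta_\nu(c_1^0)v_\nu(c_2^0)\Big)+o(\varepsilon^2).$$

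Suppose that the bracket vanishes for all $c_1^0,c_2^0$. Then $v_\nu$ and $\delta_\nu$ are linearly dependent, so $Av+B\delta$ depends only on $t$ for some constants $(A,B)\ne0$. By Lemma 2, $v=t+u''(x)t^2+o(t^2)$ and $\delta=O(t^4)$. If $A\ne0$, then $u''$ is constant. If $A=0$, the case $p=2$ of Appendix C applies. Either way $\ell$ is Gaussian, which is a contradiction. So the bracket is nonzero somewhere, and any sufficiently small $\varepsilon\ne0$ proves the theorem. ∎

## E Proof of Theorem 3

### E.1 Sufficiency for the $\alpha$-Divergences

This direction is known [10, 11], and we include the argument for completeness. For $\alpha=1$ we have $\eta=\nabla\log Z$. Otherwise, let $q_n$ be the Gaussian with natural parameter $n$, and put
$$\Psi(c,n)=\frac1\alpha\log\int(\ell e^{c\cdot T})^\alpha q_n^{1-\alpha}\quad(\alpha\ne0),\qquad\Psi(c,n)=\mathbb E_{q_n}\log\frac{\ell e^{c\cdot T}}{q_n}\quad(\alpha=0).$$
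At the minimizer, $\partial_n\Psi=0$. For $\alpha\ne0$ we have $\partial_n\Psi=\frac{1-\alpha}\alpha(\partial_c\Psi-\eta)$, and for $\alpha=0$ we have $\partial_c\Psi=\eta$ directly. In both cases $\eta\cdot dc=d\Psi(c,n(c))$.

### E.2 Necessity for the $f$-Divergences

Let $h_0,\dots,h_4$ be the orthonormal Hermite polynomials, and put $H=(h_1,h_2)^{\mathsf T}$. Here $\mathbb E$ denotes expectation under $\phi$. After an affine change of natural parameters, which preserves closedness, we may write
$$q_n\propto\phi e^{n\cdot H},\qquad\tilde q_c\propto\phi\,\ell e^{c\cdot H},\qquad\eta=\mathbb E_{q_n}H.$$
At $n=0$ the matrix $\partial\eta/\partial n$ is the identity. So wherever $n(c)=0$, an evidence requires $\partial n/\partial c$ to be symmetric.

Define $G(w)=e^w\varphi'(e^w)-\varphi(e^w)$, so that $G'(w)=e^{2w}\varphi''(e^w)>0$. Then
$$\nabla_nD=-\mathbb E_{q_n}[G(w)(H-\eta)],\qquad w=\log(\tilde q_c/q_n).\tag{5}$$

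**Step 1: stability of the minimizer.** Fix $M>1$, and give the measurable likelihoods with $1/M\le\ell\le M$ the topology of $L_1(\phi)$. For small $(n,c)$ we have $|w(f)|\le C+\varepsilon_0f^2$, with $\varepsilon_0$ as small as we wish. The growth condition on $\varphi''$ and dominated convergence then show that $D$ and its first two derivatives in $(n,c)$ are jointly continuous in $(n,c,\ell)$.

At $(0,0,1)$ we have $D=0$ and $\nabla_n^2D=\varphi''(1)\mathrm{Id}$. So there is a ball about $n=0$ on which $D$ is strongly convex for all $(c,\ell)$ near $(0,1)$. Outside this ball, $\|\tilde q_c-q_n\|_1$ is bounded away from zero. The same holds for $D$: after normalizing $\varphi'(1)=0$, apply Jensen's inequality to the bound $\varphi(r)\ge C(r-1)^2/(1+|r-1|)$.

Hence, for $(c,\ell)$ near $(0,1)$, the global minimizer is the unique stationary point in the ball. It is $C^1$ in $c$, and it and its Jacobian are continuous in $\ell$. Smooth likelihoods are dense, so if they all admit an evidence, then $\eta\cdot dc$ is closed near $c=0$ for these measurable likelihoods too.

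**Step 2: a test likelihood.** The functions $h_0,\dots,h_4$ are linearly independent on $[-1,1]$. So there are $\beta>0$ and functions $\psi_3,\psi_4$, bounded by one in absolute value, with $\mathbb E[\psi_jh_i]=\beta1_{i=j}$ for $0\le i\le4$.

By [6], on an atomless space a finite measurable partition of unity can be replaced by a partition into sets without changing the integrals of finitely many integrable functions. Apply this to $\varepsilon(1+\psi_3)$, $\varepsilon(1+\psi_4)$ and the remainder. We obtain disjoint sets $S_3,S_4$ with
$$\mathbb E1_{S_j}=\varepsilon,\qquad\mathbb E[1_{S_j}h_i]=\varepsilon\beta1_{i=j}\quad(1\le i\le4).$$
Fix any real $w_3,w_4$. Let $\log\ell$ equal $w_j$ on $S_j$ and $w_0$ elsewhere, with $w_0$ chosen so that $\mathbb E\ell=1$. As $\varepsilon\to0$, we have $w_0\to0$ and $\ell\to1$ in $L_1(\phi)$, so Step 1 applies.

For any function $J$, write $\Delta_jJ=J(w_j)-J(w_0)$. The identities
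$$h_1^2=1+\sqrt2h_2,\qquad h_1h_2=\sqrt2h_1+\sqrt3h_3,\qquad h_2^2=1+2\sqrt2h_2+\sqrt6h_4$$
give
$$\mathbb E[J(\log\ell)H]=0,\qquad\mathbb E[J(\log\ell)(HH^{\mathsf T}-\mathrm{Id})]=\varepsilon\beta\,(\Delta_3J\,P_3+\Delta_4J\,P_4),\tag{6}$$
where
$$P_3=\sqrt3\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P_4=\sqrt6\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

**Step 3: the commutator.** By (5) and (6), $n(0)=0$. Also $\mathbb E[\ell H]=0$, so $\partial_cw=H$ and $\partial_nw=-H$ at $n=c=0$. Differentiating (5) gives
$$\frac{\partial n}{\partial c}=(A-B)^{-1}A,\qquad A=\mathbb E[G'(\log\ell)HH^{\mathsf T}],\qquad B=\mathbb E[G(\log\ell)(HH^{\mathsf T}-\mathrm{Id})].$$
Since $A$ and $B$ are symmetric, this Jacobian is symmetric if and only if $AB=BA$. By (6),
$$AB-BA=\varepsilon^2\beta^2\,(\Delta_3G'\,\Delta_4G-\Delta_4G'\,\Delta_3G)\,(P_3P_4-P_4P_3).$$
The last factor is nonzero, so the middle one vanishes. Let $\varepsilon\to0$ with $w_4=1$ and $w_3=w$. We obtain a constant $\alpha$ such that
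$$G'(w)-G'(0)=\alpha\big(G(w)-G(0)\big)\quad\text{for all }w.$$
Thus $G'(w)=G'(0)e^{\alpha w}$, that is, $\varphi''(r)=\varphi''(1)r^{\alpha-2}$. ∎

### E.3 Maximum Mean Discrepancies

Put $M_j(t)=\int\xi^je^{-t\xi^2}\varrho(\xi)\,d\xi$. Take the cavity $q=\mathcal N(x,t)$ and the likelihood $1+\varepsilon\cos\kappa f$ or $1+\varepsilon\sin\kappa f$.

The squared MMD to $\mathcal N(m,v)$ is smooth in $(m,v,x,t,\varepsilon)$, and its continuity in $(x,t,\varepsilon)$ is uniform in $(m,v)$. At $\varepsilon=0$ it vanishes at $(m,v)=(x,t)$, where its Hessian is $\mathrm{diag}(2M_2,M_4/2)$. It can tend to zero only if $(m,v)\to(x,t)$. Indeed, comparing moduli forces $v\to t$, the Riemann–Lebesgue lemma keeps $m$ bounded, and every limit point of $m$ must then be $x$. So the minimizer is unique and smooth near each point $(x,t,0)$.

Suppose that an evidence always exists. Differentiating (4) at $\varepsilon=0$ shows that $(\dot m/t)\,dx+(\dot v/2t^2)\,dt$ is closed. By linearity we may use the perturbation $e^{i\kappa f}$. It changes the tilted characteristic function at the rate $\hat q(\xi)\hat q(\kappa)(e^{-t\kappa\xi}-1)$. Projecting onto the orthogonal tangent vectors $i\xi\hat q$ and $-\xi^2\hat q/2$ gives
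$$\frac{\dot m}t=\frac{i\hat q(\kappa)}{tM_2}\int\xi\sinh(t\kappa\xi)\,e^{-t\xi^2}\varrho=i\hat q(\kappa)\Big(\kappa+\frac{t^2M_4}{6M_2}\kappa^3+O(\kappa^5)\Big),$$
$$\frac{\dot v}{2t^2}=-\frac{\hat q(\kappa)}{t^2M_4}\int\xi^2\big(\cosh(t\kappa\xi)-1\big)e^{-t\xi^2}\varrho=-\hat q(\kappa)\Big(\frac{\kappa^2}2+O(\kappa^4)\Big).$$
These expressions are analytic, and $\hat q(\kappa)=e^{i\kappa x-t\kappa^2/2}$. Comparing the terms of order $\kappa^3$ in $\partial_t(\dot m/t)=\partial_x(\dot v/2t^2)$ shows that $t^2M_4/M_2$ is a constant $C$. Since $M_4=-M_2'$, we get $M_2=C'e^{C/t}$ with $C'>0$. This contradicts the bound $M_2(t)\le1/t$ as $t\to\infty$. ∎

## F Proof of Theorem 4

Replacing $f_i$ by $y_if_i$, we may assume that every likelihood is $\Phi$. Write $\widetilde T=\mathrm{diag}(\tilde\tau_i)$. At a fixed point, $q=\mathcal N(\mathbf m,\Sigma)$ with
$$\Sigma=(K^{-1}+\widetilde T)^{-1},\qquad\mathbf m=\Sigma\tilde{\boldsymbol\nu},\qquad\Lambda=-\tfrac12\log\det(\mathrm{Id}+K\widetilde T)+\tfrac12\tilde{\boldsymbol\nu}\cdot\mathbf m.$$
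Consequently,
$$\mathcal L=-\tfrac12\log\det(\mathrm{Id}+K\widetilde T)+\text{a smooth function of the cavities}.\tag{7}$$

We use the mod 2 degree [15]. For a smooth proper map between manifolds of equal dimension, with connected target, all regular values have the same number of preimages modulo two. If this number is odd, the map is onto, because a point outside the image would be a regular value with no preimage.

### F.1 Probit Fixed Points

**Lemma 3.**

(i) Every cavity gives $0<\tilde\tau<1$ and $\tilde\nu>0$.

(ii) The fixed points over a compact set of positive definite covariances form a compact set.

(iii) Near any diagonal covariance, the fixed point is unique and depends smoothly on $K$.

*Proof.* (i) Put $V=-\log\tilde q_c$ and $\psi=\phi/\Phi$. We use the standard bounds $-1<\psi'<0$ and $f^-<\psi(f)\le1+f^-$, where $f^-=\max(0,-f)$. Thus $\tau<V''<\tau+1$. The Brascamp–Lieb inequality $\bar v\le\mathbb E[1/V'']$ [2] gives $v<1/\tau$.

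For the other direction, let $S=Q^{-1}$, so that $S(f)$ is standard normal under $\tilde q_c$. By (1), $\sqrt v=\mathbb EQ'(z)$. Jensen's inequality, integration by parts and Cauchy–Schwarz give
$$v^{-1/2}\le\mathbb ES'(f)=\mathbb E[SV']\le(\mathbb EV'^2)^{1/2}=(\mathbb EV'')^{1/2}<\sqrt{\tau+1}.$$
Hence $0<\tilde\tau<1$. Since $\mathbb EV'=0$, the number $g=\tau m-\nu$ equals $\mathbb E\psi(f)$, and so
$$m^-<g\le1+m^-+\tau^{-1/2}.\tag{8}$$
Therefore $\tilde\nu=\tilde\tau m+g>0$.

(ii) By (i), the cavity variance $1/\tau_i$ lies between $[(K^{-1}+\mathrm{Id})^{-1}]_{ii}$ and $K_{ii}$. Also $K^{-1}\mathbf m=\tilde{\boldsymbol\nu}-\widetilde T\mathbf m=\mathbf g$. By (8),
$$\mathbf m^{\mathsf T}K^{-1}\mathbf m\le\sum_i\max(m_i,0)\,(1+\tau_i^{-1/2}).$$
This bounds $\mathbf m$, then $\mathbf g$, and then each $\nu_i$. The fixed-point equations are continuous, so the set is compact.

(iii) The equations read $\mathbf c=\Gamma(K,\mathbf c)$, where $\Gamma_i$ is the natural parameter of the $i$th marginal of the prior times the other sites. For diagonal $K$, the map $\Gamma$ does not depend on $\mathbf c$, so there is exactly one solution. The implicit function theorem extends it smoothly, and (ii) excludes other solutions for nearby $K$. ∎

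### F.2 Ascending Paths

**Lemma 4.** Let $\mathcal M$ be a connected manifold on which $(\mathcal L,c_1,\dots,c_k)$ is a smooth submersion, with $k\ge1$. Suppose that $\omega=d\mathcal L+a\sum_{i\le k}\delta(c_i)\,d\tau_i$, where $a>0$ is constant and $\delta$ is that of the probit likelihood. Then any two points are joined by an ascending path, and every point lies on a smooth ascending loop.

*Proof.* Complete $(\mathcal L,c_1,\dots,c_k)$ to local coordinates. The kernel of $\omega$ is a hyperplane that contains
$$X_1=\partial_{\nu_1},\qquad X_2=\partial_{\tau_1}-a\,\delta(c_1)\,\partial_{\mathcal L}.$$
We have $[X_1,X_2]=-a\,\delta_\nu(c_1)\,\partial_{\mathcal L}$, and further brackets with $X_1$ and $X_2$ produce all partial derivatives of this coefficient. By Lemma 1, $\delta_\nu$ is analytic. By Corollary 1 and Theorem 1, it is not identically zero. So at every point some iterated bracket is transverse to the kernel.

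Chow's theorem [4] states that if a set of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral curves of these fields and their negatives. We apply it to the vector fields in the kernel of $\omega$.

Choose a smooth field $Y$ with $\omega(Y)=1$, and replace each field $X$ in such a concatenation by $X+\varepsilon Y$. The new path is piecewise ascending, and its endpoint tends to the old one as $\varepsilon\to0$. Thus the points reachable from a given $z_0$ are dense. The points from which a given $z_1$ is reachable include a nonempty open set, as one sees from short coordinate segments with direction near $Y(z_1)$. These two sets meet, which gives a piecewise ascending path from $z_0$ to $z_1$, including when $z_0=z_1$. Its corners can be smoothed, because positivity of $\omega$ is an open convex condition on the velocity. ∎

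### F.3 Proof of Part (a)

Put $\rho_j=e^{-1/(2s_j^2)}$. After the sign change,
$$K=\gamma\begin{pmatrix}1&-\rho_1\\-\rho_1&1\end{pmatrix}\otimes\begin{pmatrix}1&\rho_2\\\rho_2&1\end{pmatrix}.$$
This matrix has an orthonormal eigenbasis with entries $\pm\frac12$. Its eigenvalues are $(k_0,k_1,k_2,k_3)=k_0(1,r_1,r_2,r_1r_2)$, where $k_0$ belongs to the constant vector and
$$k_0=\gamma(1-\rho_1)(1+\rho_2),\qquad r_1=\frac{1+\rho_1}{1-\rho_1}>1,\qquad r_2=\frac{1-\rho_2}{1+\rho_2}<1.$$
The numbers $(k_0,r_1,r_2)$ are global coordinates for the hyper-parameters.

Consider fixed points whose four cavities all equal $c$, and put $w_j=\tilde\tau k_j/(1+\tilde\tau k_j)$. The eigenvalues of $\Sigma$ are $w_j/\tilde\tau$, so the fixed-point equations are
$$w_0=\tilde\tau m/\tilde\nu,\qquad\sum_jw_j=4\tilde\tau v.\tag{9}$$
Their right-hand sides depend only on $c$.

For fixed $c$, the number $w_0$ depends only on $k_0$, with positive derivative. The Jacobian determinant of $\big(\sum_j\log(1+\tilde\tau k_j),\ \sum_jw_j\big)$ with respect to $(\log r_1,\log r_2)$ is
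$$\det\begin{pmatrix}w_1+w_3&w_2+w_3\\w_1+w_3-w_1^2-w_3^2&w_2+w_3-w_2^2-w_3^2\end{pmatrix}=(w_1-w_2)\big(w_1w_2+w_3(w_1+w_2-w_3)\big).$$
It is positive, because $w_1>w_3>w_2>0$. By (7) and the inverse function theorem, the solutions of (9) form a three-dimensional manifold with local coordinates $(\mathcal L,\nu,\tau)$. On this manifold, (3) reads $\omega=d\mathcal L+2\delta\,d\tau$. So Lemma 4 applies to each connected open subset.

By Lemma 3(ii), the projection from this manifold to the hyper-parameters is proper. For $\gamma=1$ and short length-scales, $K$ is near the identity, so the fixed point is unique and smooth. Its cavities are equal, since the permutations preserving $K$ act transitively on the sites. Such a hyper-parameter is therefore a regular value with exactly one preimage. The component containing this preimage has odd degree, and so it projects onto all of $(0,\infty)^3$. Choose points of this component above $\theta_0$ and $\theta_1$, and apply Lemma 4. ∎

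### F.4 Proof of Part (b)

Through $K=(\Sigma^{-1}-\widetilde T)^{-1}$, fixed points correspond to pairs $(\mathbf c,\Sigma)$ with
$$0\prec\Sigma\prec\widetilde T^{-1},\qquad\Sigma_{ii}=v(c_i),\qquad(\Sigma\tilde{\boldsymbol\nu})_i=m(c_i).$$
The linear map $\Sigma\mapsto(\mathrm{diag}\,\Sigma,\Sigma\tilde{\boldsymbol\nu})$ is onto $\mathbb R^{2N}$. Indeed, if $(\mathbf d,\mathbf e)$ annihilates its image, then $e_i/\tilde\nu_i=-e_j/\tilde\nu_j$ for all $i\ne j$. Since $N\ge3$, this forces $\mathbf e=0$, and then $\mathbf d=0$. So the fixed points form a manifold of dimension $N(N+1)/2$ on which $\mathbf c$ is a submersion. Its fibres are open subsets of affine spaces of dimension $N(N-3)/2\ge2$.

We have $(\mathrm{Id}+K\widetilde T)^{-1}=\mathrm{Id}-\Sigma\widetilde T$. By (7), on each fibre,
$$\mathcal L=\tfrac12\log\det(\widetilde T^{-1}-\Sigma)+\text{const},$$
which has a negative definite Hessian. Hence the points where $\mathcal L$ is critical along the fibre form a closed submanifold $\mathcal B$ of codimension at least two. Removing $\mathcal B$ disconnects no component, and $(\mathcal L,\mathbf c)$ is a submersion on its complement.

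By Lemma 3, the projection to $K$ is proper, and $K=\mathrm{Id}$ is a regular value with one preimage. The component $\mathcal M$ containing that preimage therefore projects onto all positive definite matrices. The critical values form a closed null set, by properness and Sard's theorem.

Let $K_0,K_1$ be regular values, with preimages $z_0,z_1\in\mathcal M$. At these points $K$ is a local coordinate, and
$$\omega=\tfrac12\mathrm{tr}\big[K^{-1}(\Sigma+\mathbf m\mathbf m^{\mathsf T}-K)K^{-1}\,dK\big].$$
This form is nonzero, because $K-\Sigma$ is positive definite while $\mathbf m\mathbf m^{\mathsf T}$ has rank at most one. So the endpoints of short ascending segments from $z_0$ fill an open set, which contains a point of $\mathcal M\setminus\mathcal B$. Likewise, a short ascending segment leads from a point of $\mathcal M\setminus\mathcal B$ to $z_1$. Lemma 4 joins these two points, and smoothing the corners completes the proof. ∎
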